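# BEATING THE ORACLE ENSEMBLE WITH CURRENT FORECASTS: A LOGARITHMIC THRESHOLD IN THE NUMBER OF EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble weights that react to the experts' current forecasts are more flexible than fixed weights, yet the guarantee for online Regularized Ensemble Forecasting (REF) is only that it matches the best fixed weights in the long run. In this paper, we ask when such a policy can be guaranteed to do strictly better. The $N$ experts are conditionally independent, have fixed variances, and stay within $K$ standard deviations of their common mean. Their distributions may otherwise change arbitrarily over time. We show that there is a critical bound $K^\star$. Below it, one memoryless polynomial rule outperforms the oracle ensemble by a constant amount per period. At or above it, no policy can guarantee negative expected regret at any horizon. For equal variances, $K^\star=2^{N/2+O(\log N)}$, so $2\log_2K+O(\log\log K)$ experts are necessary and sufficient to beat the oracle. If the experts share one distribution in each period, five suffice for every $K$.

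## 1 INTRODUCTION

A decision maker who combines several forecasts must choose what information the weights may use. History-based rules, such as variance weights (Bates & Granger 1969), fix the weights before the forecasts arrive. Other rules, such as trimmed means (Jose & Winkler 2008), examine how the current forecasts are spread out. Whether this helps depends on the shapes of the error distributions, which are usually unknown and need not be stable.

The REF framework of Su et al. (2026) uses both kinds of information, and Anonymous (2027) recently extended it to an online policy. The analysis of online REF assumes conditionally independent forecasts with a common mean, bounded errors, and a fixed matrix of second moments. Higher moments are free to change. Under these assumptions and suitable tuning, the expected average regret relative to the oracle ensemble, the best fixed convex combination in hindsight, is $O(T^{-1/2})$ in absolute value. The proof shows that the influence of the current forecasts disappears. It leaves unexamined whether that influence could be a guaranteed advantage.

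In this paper, we determine when it can. The closest earlier result is the theorem of Kagan, Linnik & Rao (1965, 1973). For at least three independent, centered errors with finite positive variances, the error of the best linear combination has conditional mean zero given the differences only if all the errors are normal. Every *fixed* bounded distribution therefore admits an improving correction. That correction depends on the distribution, however, and a policy cannot learn a distribution that changes in every period. One correction must work for all distributions at once.

We make three contributions. First, we construct such a correction whenever $N\ge2\log_2K+4$, for arbitrary variances. The construction rests on a polynomial identity whose degree doubles with each additional expert. Second, we prove that this pool size is optimal to first order for equal variances. To do so, we construct bounded mixtures of independent errors for which the conclusion of the Kagan–Linnik–Rao theorem fails. Third, we show that five experts always suffice when they share a distribution, so the growing threshold is caused by differences in shape among the experts.

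## 2 POLICIES BASED ON CURRENT FORECASTS

### 2.1 Formulation

In period $t$, the forecasts of $N\ge3$ experts and the outcome are

$$\widehat y_t^{(i)}=\mu_t+\sigma_i\xi_{t,i},\qquad y_t=\mu_t+\epsilon_t .$$

Given the past, the $\xi_{t,i}$ are independent, with laws in

$$\mathcal L_K=\{\text{probability laws on }[-K,K]\text{ with mean }0\text{ and variance }1\},\qquad K\ge1.$$

These laws and the level $\mu_t$ are unknown and may depend on the past. The noise $\epsilon_t$ cannot be predicted from the forecasts. An *environment* is any process satisfying these conditions, which are stated fully in Appendix A.

A policy chooses $\hat{\boldsymbol w}_t$ in the simplex $\Delta_N$ from the history and the current forecasts. With $\ell_t(\boldsymbol w)=(y_t-\sum_iw_i\widehat y_t^{(i)})^2$, its expected average regret is

$$\mathrm{Reg}_T=\mathbb E\left[\frac1T\sum_{t=1}^T\ell_t(\hat{\boldsymbol w}_t)-\min_{\boldsymbol w\in\Delta_N}\frac1T\sum_{t=1}^T\ell_t(\boldsymbol w)\right].$$

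We say that *the oracle can be beaten* if some policy satisfies $\limsup_{T\to\infty}\sup\mathrm{Reg}_T<0$, where the supremum is over environments.

### 2.2 Weights at Each Period $t$

The best fixed weights in expectation are $s_i^\star=\sigma_i^{-2}/\sum_j\sigma_j^{-2}$. Write $s_{\min}=\min_is_i^\star$. Suppressing $t$, define

$$L=\sum_{i=1}^Ns_i^\star\sigma_i\xi_i,\qquad \boldsymbol d=\big(\widehat y^{(i)}-\widehat y^{(N)}\big)_{i<N}.$$

The error $L$ is hidden, whereas the differences $\boldsymbol d$ are observed. We call a polynomial $g$ with $g(\boldsymbol0)=0$ an *improving correction* if

$$\mathbb E[L\,g(\boldsymbol d)]\ge1\quad\text{for all independent }\xi_1,\dots,\xi_N\text{ with laws in }\mathcal L_K.\tag{1}$$

Any positive lower bound can be rescaled to 1. The condition $g(\boldsymbol0)=0$ costs nothing, because $\mathbb EL=0$.

Write $g(\boldsymbol d)=\sum_{i<N}a_i(\boldsymbol d)d_i$ with polynomials $a_i$, and set $a_N=-\sum_{i<N}a_i$. For a step size $\eta>0$, we use

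$$\hat{\boldsymbol w}_t=\boldsymbol s^\star-\eta\,\boldsymbol a(\boldsymbol d_t).\tag{2}$$

These weights sum to one and change the aggregate error from $L$ to $L-\eta g(\boldsymbol d)$.

## 3 IMPLEMENTATION DETAILS

### 3.1 Choice of the Correction $g$

Let $n=2^{N-2}$ and $Z=(\sigma_1\xi_1-\sigma_2\xi_2)/\sqrt{\sigma_1^2+\sigma_2^2}$. Lemma 2 proves a polynomial identity

$$Z^{n-2}(n-1-Z^2)=L\,g(\boldsymbol d)+\sum_{i=1}^N\big\{\xi_iA_i+(\xi_i^2-1)B_i\big\},\tag{3}$$

in which $A_i$ and $B_i$ do not involve $\xi_i$ and every summand has degree at most $n$. Thus $g$ can be found by solving a finite linear system.

Under independence, the sum in (3) has mean zero. Since $Z^2\le2K^2$ and $\mathbb EZ^{n-2}\ge1$,

$$\mathbb E[L\,g(\boldsymbol d)]\ge n-1-2K^2\qquad\text{whenever }n-1>2K^2.\tag{4}$$

For a simple illustration of (1), take $\sigma_i=1$ and $K<\sqrt3$, and let $\bar\xi$ be the average of the $\xi_i$. Expanding in cumulants gives

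$$\mathbb E\Big[-L\sum_i(\xi_i-\bar\xi)^3\Big]=\frac{(N-1)(N-2)}{N^3}\sum_i(3-\mathbb E\xi_i^4),$$

and $3-\mathbb E\xi_i^4\ge3-K^2>0$. This correction adds weight to the experts *farthest* from the consensus, which is the opposite of what REF does.

### 3.2 Selection of the Step Size

Let $\bar a$ and $\bar g$ bound $\max_i|a_i|$ and $|g|$ over $\boldsymbol\xi\in[-K,K]^N$. We take $\eta=\min\{s_{\min}/\bar a,\,1/\bar g^2\}$. Then (2) lies in $\Delta_N$, and (1) gives

$$\mathbb E(L-\eta g)^2-\mathbb EL^2\le-2\eta+\eta^2\bar g^2\le-\eta.\tag{5}$$

### 3.3 Unknown Variances

It is enough to know a bound $H$ on the forecast errors. Consider the countably many rules obtained by projecting a rational polynomial map of $\boldsymbol d$ onto $\Delta_N$. One of them approximates (2) closely enough to gain $\eta/2$ per period. Exponential weighting with learning rate $1/(2H^2)$ and a positive prior has cumulative loss within a constant of each fixed rule (Cesa-Bianchi & Lugosi 2006, Chapter 3). It therefore beats the oracle whenever (2) does.

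## 4 THEORETICAL PROPERTY

The following theorem shows that the rules (2) succeed whenever any policy does, and it locates the boundary.

**Theorem 1.** *Under Assumptions 1–2, there is a number $K^\star\in[1,\infty)$, depending only on $\boldsymbol s^\star$, with the following properties.*

*(i) If $1\le K<K^\star$, an improving correction exists. In every environment, the policy (2) satisfies*
$$\mathrm{Reg}_T\le-\eta+2NH^2/\sqrt T.$$

*(ii) If $K\ge K^\star$, then $\sup\mathrm{Reg}_T\ge0$ for every policy and every $T$.*

*(iii) For an absolute constant $C$,*
$$2^{N-3}-\frac12\;\le\;(K^\star)^2\;\le\;C\,\frac{N\{N+\log(1/s_{\min})\}}{s_{\min}}\,2^N .$$

For equal variances, the upper bound is $O(N^32^N)$. Solving both bounds for $N$ gives the required pool size.

**Corollary 1.** *For arbitrary variances, the oracle can be beaten if $N\ge2\log_2K+4$. For equal variances and $K\ge2$, it cannot be beaten if $N\le2\log_2K-3\log_2\log_2K-C'$, where $C'$ is an absolute constant.*

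Proposition 1 in Appendix D shows that this growth disappears when the experts are identically distributed within each period.

**Remark 1.** Regret bounds against fixed weights, including that of Anonymous (2027) and the logarithmic bounds of Hazan et al. (2007), guarantee a limiting average regret of at most zero. Theorem 1 decides when zero can be improved. The literature on best unbiased estimation, reviewed by Lei & Wooldridge (2022), includes nonlinear estimators that improve on least squares for particular error laws. Our rules may be biased, and they improve on it for all laws in the class simultaneously.

**Remark 2.** The proof of (3) adapts the comparison of mixed moments used by Plucińska (1983) and Bryc & Plucińska (1985) to characterize Gaussian processes and infinite Gaussian sequences. Non-Gaussian finite vectors with Gaussian conditional means and variances were constructed by Nguyen et al. (1996). Our lower bound needs more: the law must be a mixture of standardized product laws, with bounded support of nearly optimal size. The support is built by an induction over subspaces inspired by the boundedness of successive projections (Aharoni et al. 1984, Meshulam 1996).

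## 5 DISCUSSION

Boundedness and fixed second moments enter the analysis of online REF as technical conditions. We have shown that together they make the current forecasts provably valuable once the pool has about $2\log_2K$ experts, however the error distributions change. With equal variances and appreciably fewer experts, changing distributions can conceal all of that value.

Our results concern the sign of the limiting regret. We have not optimized the margin $\eta$, which may be very small for large $K$. The polynomial gap in Theorem 1(iii) remains open, as does whether three or four identically distributed experts suffice for every $K$.

## REFERENCES

R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103:134–138, 1984.

Anonymous. Sequential regularized ensemble forecasting by online policy learning. Under review at ICLR, 2027.

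J. M. Bates and C. W. J. Granger. The combination of forecasts. *Journal of the Operational Research Society*, 20:451–468, 1969.

W. Bryc and A. Plucińska. A characterization of infinite Gaussian sequences by conditional moments. *Sankhyā A*, 47, 1985.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

V. R. R. Jose and R. L. Winkler. Simple robust averages of forecasts: Some empirical results. *International Journal of Forecasting*, 24:163–169, 2008.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 27, 1965.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

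L. Lei and J. Wooldridge. What estimators are unbiased for linear models? arXiv:2212.14185, 2022.

R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.

T. T. Nguyen, G. Rempała, and J. Wesołowski. Non-Gaussian measures with Gaussian structure. *Probability and Mathematical Statistics*, 16, 1996.

A. Plucińska. On a stochastic process determined by the conditional expectation and the conditional variance. *Stochastics*, 10, 1983.

H. Su, X. Guo, and X. Zhang. Regularized ensemble forecasting for learning weights from historical and current forecasts. arXiv:2602.11379, 2026.

## APPENDIX

Appendix A gives the assumptions. Appendix B reduces the sequential problem to a single period. Appendix C proves Theorem 1, and Appendix D treats identically distributed experts.

## A TECHNICAL ASSUMPTIONS

Fix $\sigma_1,\dots,\sigma_N>0$ and constants $0\le\tau\le\bar\tau$. Let $\mathcal F_t$ be generated by the forecasts and outcomes through period $t$.

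**Assumption 1.** *The level $\mu_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the variables $\xi_{t,1},\dots,\xi_{t,N}$ are independent with laws in $\mathcal L_K$.*

**Assumption 2.** *We have $|\epsilon_t|\le\bar\tau$, $\ \mathbb E[\epsilon_t\mid\mathcal F_{t-1},\boldsymbol\xi_t]=0$, and $\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]=\tau^2$.*

These conditions imply Assumptions 1(i) and 2 of Anonymous (2027), with

$$H=\bar\tau+K\max_i\sigma_i,\qquad \boldsymbol M=\tau^2\boldsymbol1\boldsymbol1^\top+\operatorname{diag}(\sigma_i^2).$$

The one substantive addition is the zero conditional mean of $\epsilon_t$. Some restriction of this kind is needed, since otherwise the outcome could equal the simple mean of the forecasts and the oracle would have zero loss.

## B REDUCTION TO A SINGLE PERIOD

A *$K$-mixture* is a law $Q=\int P_1\otimes\dots\otimes P_N\,d\pi$ for $\boldsymbol\xi$, where $\pi$ is a probability measure on the weakly compact set $\mathcal L_K^N$. It is *balanced* if $\mathbb E_Q[L\mid\boldsymbol d]=0$.

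**Lemma 1.** *(a) Let $\mathcal P\subseteq\mathcal L_K^N$ be closed. If no mixture over $\mathcal P$ is balanced, some polynomial $g$ with $g(\boldsymbol0)=0$ satisfies (1) on $\mathcal P$. In every environment with conditional laws in $\mathcal P$, the policy (2) then has $\mathrm{Reg}_T\le-\eta+2NH^2/\sqrt T$.*

*(b) If a balanced $K$-mixture exists, then $\sup\mathrm{Reg}_T\ge0$ for every policy and every $T$.*

*Proof.* (a) Each mixture $Q$ defines a signed measure $E\mapsto\mathbb E_Q[L\,1\{\boldsymbol d\in E\}]$ on the compact range of $\boldsymbol d$. These measures form a convex, weak-$*$ compact set that excludes zero. By the Hahn–Banach theorem, some continuous $g$ has $\mathbb E_Q[Lg]\ge2$ for all such $Q$. Approximating $g$ uniformly by a polynomial and subtracting its constant term gives (1).

By Assumption 2 and (5), $\mathbb E[\ell_t(\hat{\boldsymbol w}_t)-\ell_t(\boldsymbol s^\star)]\le-\eta$. To pass to the hindsight oracle, we argue as in Anonymous (2027, Lemma 3). Write $\ell_t(\boldsymbol w)=\boldsymbol w^\top(\boldsymbol M+\boldsymbol E_t)\boldsymbol w$. The entries of $\boldsymbol E_t$ are martingale differences with variance at most $H^4$. Since $\boldsymbol s^\star$ minimizes $\boldsymbol w^\top\boldsymbol M\boldsymbol w$ on $\Delta_N$,

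$$\mathbb E\Big[\sum_t\ell_t(\boldsymbol s^\star)-\min_{\boldsymbol w}\sum_t\ell_t(\boldsymbol w)\Big]\le2\,\mathbb E\max_{i,j}\Big|\sum_tE_{t,ij}\Big|\le2NH^2\sqrt T.$$

(b) Independently for every period, draw the experts' laws from the mixing measure $\pi$ and draw $\mu_t$ uniformly from $[-A,A]$. Let the $\epsilon_t$ be independent symmetric signs times $\tau$. Each realization of the laws and levels is an environment, so it suffices to bound the regret averaged over these draws.

After averaging, the periods are independent. Fix the past. The current forecasts are determined by $(\boldsymbol d,\mu+L)$, so the aggregate forecast has the form $\mu+L+h(\boldsymbol d,\mu+L)$ with $|h|\le2H$. Its expected loss exceeds that of $\boldsymbol s^\star$ by at least $2\mathbb E[L\,h(\boldsymbol d,\mu+L)]$.

Because $\mu$ is uniform and $|L|\le H$, replacing $\mu+L$ by $\mu$ changes this quantity by at most $4H^3/A$. Balance gives $\mathbb E[L\,h(\boldsymbol d,\mu)]=0$. The oracle does at least as well as $\boldsymbol s^\star$, so $\sup\mathrm{Reg}_T\ge-4H^3/A$. Let $A\to\infty$. ∎

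## C PROOF OF THEOREM 1

We use four further lemmas. Lemma 2 proves (3). Lemmas 3–5 construct a balanced mixture: we truncate a normal density to a convex set, repair its conditional moments, and decompose the result into product laws.

Let $\nu_0=(\sqrt{s_1^\star},\dots,\sqrt{s_N^\star})$, and let $\nu_1,\dots,\nu_N$ be the coordinate vectors. Any $N$ of these $N+1$ unit vectors are linearly independent. For $S\subset\{0,\dots,N\}$ with $|S|\le N$, define

$$V_S=\operatorname{span}\{\nu_a:a\in S\},\qquad X_S=V_S^\perp,$$

and let $\Pi_S$ be the orthogonal projection onto $X_S$. Then $L$ is a positive multiple of $\nu_0\cdot\boldsymbol\xi$, and $\boldsymbol d$ is an invertible linear function of $\Pi_{\{0\}}\boldsymbol\xi$.

The Gram determinant $G(S)$ of $(\nu_a)_{a\in S}$ equals 1 if $0\notin S$ and $\sum_{i\notin S}s_i^\star$ otherwise. Hence $s_{\min}\le G(S)\le1$. For $a\notin S$ and $|S|<N$, write $S+a=S\cup\{a\}$ and $u_{S,a}=\Pi_S\nu_a/|\Pi_S\nu_a|$. We have

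$$X_S=X_{S+a}\oplus\mathbb Ru_{S,a},\qquad|\Pi_S\nu_a|^2=G(S+a)/G(S)\ge s_{\min}.\tag{6}$$

Below, $\varphi$ is the standard normal density on the relevant space, $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$, and $\mathrm{He}_\alpha$ is the product associated with a multi-index $\alpha$.

**Lemma 2.** *The identity (3) holds with every summand of degree at most $n=2^{N-2}$.*

*Proof.* Let $\mathcal U$ be the linear span of the polynomials of degree at most $n$ having one of the forms

$$(\nu_0\cdot\boldsymbol\xi)\,h(\Pi_{\{0\}}\boldsymbol\xi),\qquad\xi_i\,h(\Pi_{\{i\}}\boldsymbol\xi),\qquad(\xi_i^2-1)\,h(\Pi_{\{i\}}\boldsymbol\xi).$$

Write $\equiv$ for equality modulo $\mathcal U$, and let $m_k$ be the $k$th standard normal moment. Say that $(S,a)$ has *order $r$* if

$$(u_{S,a}\cdot\boldsymbol\xi)^kh(\Pi_{S+a}\boldsymbol\xi)\equiv m_k\,h(\Pi_{S+a}\boldsymbol\xi)$$

for all $k\le r$ and all polynomials $h$ with $k+\deg h\le n$. By definition, $(\emptyset,0)$ has order 1 and $(\emptyset,i)$ has order 2 for $i\ge1$.

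*1) Combining two orders.* Let $|S|\le N-2$, and let $a,a'\notin S$ be distinct with $u_{S,a}\cdot u_{S,a'}\ne0$. Suppose that $(S,a)$ and $(S,a')$ have orders $r,r'\ge1$. We claim that $(S+a',a)$ has order $r+r'-1$.

Put

$$U=u_{S+a,a'}\cdot\boldsymbol\xi,\qquad W=u_{S+a',a}\cdot\boldsymbol\xi,\qquad\rho=u_{S+a,a'}\cdot u_{S+a',a}.$$

The pairs $(u_{S,a},u_{S+a,a'})$ and $(u_{S,a'},u_{S+a',a})$ are orthonormal bases of the same plane. Therefore $|\rho|=|u_{S,a}\cdot u_{S,a'}|\in(0,1)$, and

$$W=\rho U\pm\sqrt{1-\rho^2}\;u_{S,a}\cdot\boldsymbol\xi.\tag{7}$$

Fix a polynomial $h$ in $\Pi_{S+a+a'}\boldsymbol\xi$. Set $D_{i,k}=(U^iW^k-m_{i,k})h$, where $m_{i,k}$ is the corresponding moment of a standard bivariate normal law with correlation $\rho$. We prove $D_{l,0}\equiv D_{0,l}\equiv0$ by induction on $l\le\min\{r+r'-1,\,n-\deg h\}$. The case $l=0$ is trivial.

For $k\le\min(r,l)$, substitute (7) and use the order of $(S,a)$. This gives $U^{l-k}W^kh\equiv p(U)h$, where $p$ has degree $l$, leading coefficient $\rho^k$, and standard normal expectation $m_{l-k,k}$. The induction hypothesis and the symmetric argument give

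$$D_{l-k,k}\equiv\rho^kD_{l,0}\quad(k\le r),\qquad D_{l-k,k}\equiv\rho^{l-k}D_{0,l}\quad(l-k\le r').$$

Since $1\le l\le r+r'-1$, both relations hold for two consecutive values $k,k+1$ in $\{0,\dots,l\}$. Eliminating $D_{l,0}$ leaves $\rho^{l-k-1}(1-\rho^2)D_{0,l}\equiv0$. Hence $D_{0,l}\equiv D_{l,0}\equiv0$, which proves the claim.

*2) Iteration.* Since $\nu_0\cdot\nu_i\ne0$, each $(\{0\},i)$ has order 2. If $0\in S$ and $a,a'\notin S$ are distinct, then

$$\Pi_S\nu_a\cdot\Pi_S\nu_{a'}=-\sqrt{s_a^\star s_{a'}^\star}\,/\,G(S)\ne0.$$

By induction, $(S,a)$ has order $2^{|S|-1}+1$ whenever $0\in S$ and $|S|\le N-1$.

For $S=\{0,3,\dots,N\}$, we have $u_{S,1}\cdot\boldsymbol\xi=Z$. Thus $Z^k\equiv m_k$ for $k\le n$, and

$$(n-1)Z^{n-2}-Z^n\equiv(n-1)m_{n-2}-m_n=0.\qquad∎$$

**Lemma 3.** *Let $b\ge1$ and $R^2=10b\,2^N/s_{\min}$. There is a compact convex set $\mathcal C$ with $0\in\mathcal C\subseteq\{|x|\le R\}$ such that, for every $|S|\le N$,*

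$$x\in\mathcal C,\quad v\in V_S,\quad|v|^2\le b\,2^{|S|}\quad\Longrightarrow\quad\Pi_Sx+v\in\mathcal C.\tag{8}$$

*Proof.* For $|I|\le N$, let $c_I=10b\,2^{|I|}/G(I)$, so that $c_I\le R^2$. Define

$$\mathcal C=\{x:|\Pi_Ix|^2\le R^2-c_I\text{ for all }|I|\le N\}.$$

Only (8) needs proof. Put $z=\Pi_Sx+v$. Since $c_S\ge10|v|^2$, we have $|z|^2\le R^2-9|v|^2$.

We verify the constraint indexed by $I$ by downward induction on $|I|$. It is immediate if $|I|=N$, if $I\supseteq S$, or if $c_I\le9|v|^2$.

Otherwise, choose $a\in S\setminus I$. Put $\theta=G(I+a)/G(I)$ and $z'=z-\Pi_{I+a}z$. Then $u_{I,a}\cdot\nu_a=\sqrt\theta$ and $\nu_a\cdot z'=\nu_a\cdot v$. By the Cauchy–Schwarz inequality,

$$(u_{I,a}\cdot z)^2=(u_{I,a}\cdot z')^2\le\big(\sqrt\theta\,|v|+\sqrt{1-\theta}\,|z'|\big)^2\le\Big(1-\frac{2\theta}3\Big)\big(3|v|^2+|z'|^2\big).$$

Using (6), the induction hypothesis, and $\theta c_{I+a}=2c_I$, we obtain

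$$|\Pi_Iz|^2\le\frac{2\theta}3|\Pi_{I+a}z|^2+\Big(1-\frac{2\theta}3\Big)|z|^2+3|v|^2\le R^2-\frac43c_I+3|v|^2\le R^2-c_I.\qquad∎$$

Call a function $f$ on $\mathbb R^N$ *$(S,r)$-exact* if

$$\int_{V_S}p(v)f(x+v)\,dv=0\quad\text{for almost every }x\in X_S$$

whenever $p$ is a polynomial on $V_S$ of degree at most $r$ with standard normal mean zero.

**Lemma 4.** *Let $\Lambda=N\{N+\log(1/s_{\min})\}$. There is an absolute constant $C_1$ with the following property. For $b\ge C_1\Lambda$ and $\mathcal C$ as in Lemma 3, some $f$ is $(\{a\},2)$-exact for all $a=0,\dots,N$ and satisfies*

$$|f-1_{\mathcal C}\varphi|\le2e^{-b/8}\,1_{\mathcal C}\varphi.$$

*Proof.* Write $\|f\|=\operatorname{ess\,sup}|f|/\varphi$. Let $r_j=2^j$ for $j<N$, and let $r_N=2^{N+1}$. Starting from $f_{N+1}=1_{\mathcal C}\varphi$, we construct $f_N,\dots,f_1$, all supported in $\mathcal C$, such that $f_j$ is $(S,r_j)$-exact whenever $|S|=j$. Put $\delta_j=\|f_j-1_{\mathcal C}\varphi\|$.

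Fix $j$ and write $r=r_j$. All constants implicit in $O(\cdot)$ are absolute.

*1) Antiderivatives.* For a compactly supported integrable function $e$, let $\tilde e(p)=\int\exp(p\cdot x)e(x)\,dx$, an entire function. The moments of $e$ of order less than $k$ vanish along almost every line parallel to a unit vector $u$ exactly when $(u\cdot p)^k$ divides $\tilde e$.

When $u\cdot p$ divides $\tilde e$, define

$$J_ue(x)=\int_{-\infty}^0e(x+su)\,ds=-\int_0^\infty e(x+su)\,ds.$$

Its transform is $-\tilde e(p)/(u\cdot p)$. It vanishes outside any convex set supporting $e$, because one of the two half-lines then misses that set. Also, $|x+su|^2\ge|x|^2+s^2$ along one of the half-lines, so $\|J_ue\|\le2\|e\|$.

*2) Functions with prescribed moments.* Let $n_0=2Nr+r+2$, and let $h$ be the density of the average of $n_0$ independent uniform variables on $[-1,1]$. Differentiating separate convolution factors gives $|h^{(i)}|\le n_0^{i+1}$ for $i\le n_0-2$.

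For $0\le k\le r$, let $p_k$ be the degree-$r$ Taylor polynomial of

$$\frac{\zeta^k\exp(\zeta^2/2)}{k!\,\tilde h(\zeta)},$$

and put $\beta_k=p_k(-d/dx)h$. Then $\tilde\beta_k(\zeta)\exp(-\zeta^2/2)$ agrees with $\zeta^k/k!$ through degree $r$. By the Hermite generating function, $\int\mathrm{He}_l\,\beta_k=1\{l=k\}$ for $l\le r$.

For complex $|\zeta|\le1/2$, we have $|\tilde h(\zeta)-1|\le\sqrt e-1$, so the displayed function has modulus at most 4. Cauchy's estimates give $|\beta_k^{(i)}|\le2^{r+3}n_0^{i+r+1}$ for $i\le2Nr$.

For $|S|=j$, choose orthonormal coordinates on $V_S$ and set $\beta_\alpha(v)=\prod_i\beta_{\alpha_i}(v_i)$ for $|\alpha|\le r$. This function is supported in $\{|v|^2\le j\}$, and $\tilde\beta_\alpha$ vanishes to order $|\alpha|$ at zero. Its partial derivatives of order at most $2Nr$ have norm at most $\exp\{O(N^2r)\}$.

*3) The defects.* For $|S|=j$ and $1\le|\alpha|\le r$, define

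$$e_{S,\alpha}(x)=\int_{V_S}\mathrm{He}_\alpha(v)f_{j+1}(x+v)\,dv,\qquad x\in X_S.$$

By (8), this function vanishes outside $\mathcal C\cap X_S$. For $x$ in that set, $x+v\in\mathcal C$ whenever $|v|^2\le b2^j$. The complement of this ball has normal probability at most $2^{j/2}\exp(-b2^j/4)$. Since $\int\mathrm{He}_\alpha\varphi=0$ and $\int\mathrm{He}_\alpha^2\varphi\le r!$, the Cauchy–Schwarz inequality gives

$$\|e_{S,\alpha}\|\le\sqrt{r!}\,\big\{\delta_{j+1}+2^{N/4}\exp(-b2^j/8)\big\}.\tag{9}$$

If $j=N$, every $V_S$ is $\mathbb R^N$ and the defects are numbers. We choose one $S$ and put $f_N=f_{N+1}-\sum_\alpha e_{S,\alpha}\beta_\alpha$.

Now let $j<N$. For $a\notin S$, abbreviate $u_a=u_{S,a}$. Apply the $(S+a,r_{j+1})$-exactness of $f_{j+1}$ to the polynomials $\mathrm{He}_\alpha(v)(u_a\cdot x)^k$. It shows that $(u_a\cdot p)^{r_{j+1}+1-|\alpha|}$ divides $\tilde e_{S,\alpha}$. Consequently,

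$$\prod_{a\notin S}(u_a\cdot p)^{2r+1-|\alpha|}\quad\text{divides}\quad\tilde e_{S,\alpha}(p).\tag{10}$$

Indeed, if $j\le N-2$, the linear forms are pairwise nonproportional and $r_{j+1}=2r$. If $j=N-1$, there are two proportional forms, and $r_N+1-|\alpha|\ge2(2r+1-|\alpha|)$.

*4) Repairs that do not interfere.* Define

$$q(z)=(1+z)^{r+1}\sum_{l=0}^{r-|\alpha|}\binom{r+l}{l}(-z)^l=\sum_lq_lz^l.$$

The first sum is a Taylor polynomial of $(1+z)^{-r-1}$. Hence $q_0=1$ and $q_l=0$ for $1\le l\le r-|\alpha|$. Moreover, $\deg q=2r+1-|\alpha|\le2r$ and $\sum_l|q_l|\le2^{3r+2}$.

By (6), $\nu_a$ is a multiple of $u_a+v_a$ for some $v_a\in V_S$ with $|v_a|\le s_{\min}^{-1/2}$. For $x\in X_S$ and $v\in V_S$, set

$$\Gamma_{S,\alpha}(x+v)=\sum_{(l_a)_{a\notin S}}\Big(\prod_aq_{l_a}\Big)\Big[\Big(\prod_aJ_{u_a}^{l_a}\Big)e_{S,\alpha}\Big](x)\;\Big[\Big(\prod_a\partial_{v_a}^{l_a}\Big)\beta_\alpha\Big](v).$$

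The antiderivatives are defined by (10), and $\Gamma_{S,\alpha}$ is supported in $\mathcal C$ by (8). With $p$ and $\zeta$ dual to $x$ and $v$, its transform is

$$\tilde e_{S,\alpha}(p)\,\tilde\beta_\alpha(\zeta)\prod_{a\notin S}q\Big(\frac{v_a\cdot\zeta}{u_a\cdot p}\Big).$$

This formula has two consequences.

- The transform agrees with $\tilde e_{S,\alpha}(p)\tilde\beta_\alpha(\zeta)$ through degree $r$ in $\zeta$. Subtracting $\Gamma_{S,\alpha}$ therefore removes the defect $(S,\alpha)$ and changes no other defect belonging to $S$.
- By (10) and the factor $(1+z)^{r+1}$ in $q$, the transform is divisible by $(u_a\cdot p+v_a\cdot\zeta)^{r+1}$ for every $a\notin S$. So the moments of $\Gamma_{S,\alpha}$ through order $r$ vanish along $\nu_a$. Every other set of size $j$ contains such an $a$. By Fubini's theorem, its defects are unchanged.

Hence $f_j=f_{j+1}-\sum_{S,\alpha}\Gamma_{S,\alpha}$ has the required exactness.

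*5) Size of the repairs.* There are at most $2^{N+1}(r+1)^N$ pairs $(S,\alpha)$. Each term of $\Gamma_{S,\alpha}$ involves at most $2Nr$ antiderivatives and as many directional derivatives. Each direction has $\ell_1$-norm at most $\sqrt{N/s_{\min}}\le1/s_{\min}$. Steps 1–2 and (9) therefore give

$$\delta_j\le\exp(C_0\Lambda2^j)\big\{\delta_{j+1}+\exp(-b2^j/8)\big\},\qquad j=1,\dots,N,$$

for an absolute constant $C_0\ge1$. Since $\delta_{N+1}=0$, any $b\ge32C_0\Lambda$ gives

$$\delta_1\le\sum_{j=1}^N\exp\{(2C_0\Lambda-b/8)2^j\}\le\sum_{j\ge1}\exp(-b2^j/16)\le2e^{-b/8}.$$

Take $f=f_1$. ∎

The normalized density $f$ gives each coordinate conditional mean 0 and variance 1 given the others. This is weaker than being a mixture of independent standardized errors. The next lemma closes the gap.

**Lemma 5.** *There are absolute constants $A>1$ and $B_0$ with the following property. Let $B_0\le B\le R$, and let $\mathcal D\subseteq[-R,R]^k$ be a Borel set that is closed under replacing any coordinate by a number in $[-B,B]$. Suppose that*

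$$|f-1_{\mathcal D}\varphi|\le\delta\,1_{\mathcal D}\varphi,\qquad e^{-B^2/4}\le\delta\le A^{-k},$$

*and that $\int x_if\,dx_i=\int(x_i^2-1)f\,dx_i=0$ almost everywhere, for each $i$. Then $f\,dx$ is an integral of products of laws in $\mathcal L_R$ against a finite nonnegative measure.*

*Proof.* Fix bounded functions $\psi_0,\psi_1,\psi_2$ supported on $[-1,1]$ with $\int\mathrm{He}_i\psi_l=1\{i=l\}$ for $i,l\le2$. Put

$$t_i=\int_{|z|>B}\mathrm{He}_i\,\varphi,\qquad\omega=1_{[-B,B]}\varphi+t_0\psi_0+t_2\psi_2.$$

For large $B_0$, we have $t_0\le e^{-B^2/4}$ and $|\omega/\varphi-1|\le e^{-B^2/4}\le1/2$ on $[-B,B]$. Thus $\omega$ is a probability density with mean 0 and variance 1.

For $|z|\le R$, let $\kappa_z$ be the measure consisting of a unit atom at $z$ and the density

$$c(1+z^2)\omega-z\psi_1-(z^2-1)\psi_2.$$

A sufficiently large absolute constant $c$ makes this density nonnegative. The measure $\kappa_z$ annihilates $x$ and $x^2-1$, so it is a positive multiple of a law in $\mathcal L_R$.

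If an integrable function $p$ on $[-R,R]$ annihilates $z$ and $z^2-1$, then $\int p(z)\kappa_z\,dz$ has density $p+2c(\int p)\,\omega$. Write $x=(x',z)$, and define

$$\bar f(x')=\int f(x',z)\,dz,\qquad F(x',z)=f(x',z)-\frac{2c}{1+2c}\,\omega(z)\bar f(x').$$

Applying the preceding observation to $p=F(x',\cdot)$ gives

$$f\,dx=\int\big(F(x',z)\,dx'\big)\otimes\kappa_z\;dz.\tag{11}$$

We now induct on $k$. For $k=0$, the function $f$ is a nonnegative number because $\delta\le1$. For $k\ge1$, the sections $\mathcal D_z$ inherit the replacement property. For almost every $z$, the function $F(\cdot,z)$ inherits the moment conditions by linearity. There are two cases.

- If $|z|>B$, then $F(\cdot,z)/\varphi(z)$ is within relative error $\delta$ of $1_{\mathcal D_z}\varphi$.
- If $|z|\le B$, then $\mathcal D_z$ is the whole projection of $\mathcal D$. Hence $\bar f$ is within relative error $2\delta$ of $1_{\mathcal D_z}\varphi$. It follows that $(1+2c)F(\cdot,z)/\varphi(z)$ is within relative error $6(1+2c)\delta$ of $1_{\mathcal D_z}\varphi$.

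With $A=6(1+2c)$, the induction hypothesis applies in both cases, and (11) gives the decomposition. The mixing density is measurable and bounded, because it results from applying the explicit map $f\mapsto F$ in each coordinate. ∎

*Proof of Theorem 1.* Let $K^\star$ be the infimum of the $K\ge1$ for which a balanced $K$-mixture exists. Balance means $\mathbb E[\nu_0\cdot\boldsymbol\xi\mid\Pi_{\{0\}}\boldsymbol\xi]=0$, so $K^\star$ depends only on $\boldsymbol s^\star$.

If $2K^2<2^{N-2}-1$, then Lemma 2 and (4) give $\mathbb E_Q[Lg(\boldsymbol d)]>0$ for every $K$-mixture $Q$. No such mixture is balanced, which proves the lower bound in (iii).

For the upper bound, take $b=C_2\Lambda$ with $C_2$ a large absolute constant. Let $\mathcal C$ and $f$ come from Lemmas 3 and 4. By (8), the set $\mathcal C$ has the replacement property with $B=\sqrt{2b}$. The error $\delta=2e^{-b/8}$ lies between $e^{-B^2/4}$ and $A^{-N}$. Exactness at $\{1\},\dots,\{N\}$ supplies the moment conditions of Lemma 5, so $f/\int f$ is the density of an $R$-mixture. Exactness at $\{0\}$ makes it balanced. Hence

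$$(K^\star)^2\le R^2=10C_2\Lambda\,2^N/s_{\min}.$$

The infimum is attained. Indeed, take balanced $K_l$-mixtures with $K_l\downarrow K^\star$. Their mixing measures have a weak limit point supported on $\bigcap_l\mathcal L_{K_l}^N=\mathcal L_{K^\star}^N$. The equations $\mathbb E[Lg(\boldsymbol d)]=0$, for continuous $g$, pass to the limit.

Thus a balanced $K$-mixture exists exactly when $K\ge K^\star$. Parts (i) and (ii) follow from Lemma 1. ∎

## D AN EXAMPLE: IDENTICALLY DISTRIBUTED EXPERTS

Su et al. (2026) model the current forecasts as draws from a common distribution. Under this additional restriction, the required pool size does not grow with $K$, even if that distribution changes arbitrarily between periods.

**Proposition 1.** *Let $N\ge5$ and $\sigma_1=\dots=\sigma_N$. Consider only environments in which $\xi_{t,1},\dots,\xi_{t,N}$ have a common conditional law in each period. Then the regret bound in Theorem 1(i) is attained, with some $\eta>0$, for every $K\ge1$.*

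*Proof.* By Lemma 1(a), it suffices to show that no mixture $\int P^{\otimes N}d\pi(P)$ over $\mathcal L_K$ is balanced. Suppose that one is. We show by induction on $k\ge2$ that $\pi$-almost every $P$ has standard normal moments through order $k$. This holds for $k=2$.

For $l\ge2$, take the contrast $\boldsymbol c=(1,-1)$ if $l$ is even and $\boldsymbol c=(2,-1,-1)$ if $l$ is odd. Let $g_l$ be $(\boldsymbol c\cdot\boldsymbol\xi)^l$ minus its expectation under independent standard normal errors. Put $\lambda_l=\sum_ic_i^l>0$. Since $N\ge5$, we may evaluate $g_k$ and $g_{k+1}$ on disjoint groups of experts. Let $Y$ be the sum of the errors in the group used by $g_k$.

Assume the claim for $k$, and set $D(P)=\mathbb E_P\xi^{k+1}-m_{k+1}$. For a polynomial of degree at most $k+1$, only the pure powers $\xi_i^{k+1}$ can have non-normal expectations. Under the normal law, $Y$ is independent of the contrast. Therefore

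$$\mathbb E_Pg_k=0,\qquad\mathbb E_P[Yg_k]=\lambda_kD(P),\qquad\mathbb E_Pg_{k+1}=\lambda_{k+1}D(P).$$

The product $g_kg_{k+1}$ is a function of the differences. Balance and independence of the groups give

$$0=\int\mathbb E_P\Big[\Big(\sum_i\xi_i\Big)g_kg_{k+1}\Big]d\pi(P)=\lambda_k\lambda_{k+1}\int D(P)^2\,d\pi(P).$$

So $D(P)=0$ almost surely, which completes the induction. Some law on $[-K,K]$ then has all the standard normal moments. This is impossible, since $m_{2l}>K^{2l}$ for large $l$. ∎
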